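# Fixed Right-Hand Sides for Toeplitz Inversion: A Logarithmic Lower Bound and a Matching Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact shift-and-invert Arnoldi method of Feng, Wu and Wei rebuilds a Toeplitz inverse from two linear systems with fixed right-hand sides. Its error bound involves the "GSF condition number", which can be infinite for a well-conditioned matrix. We ask whether other fixed right-hand sides, with any reconstruction that uses only the solutions, can remove this defect. We obtain three results for real Toeplitz matrices of order $n$. First, for any $k<n$ right-hand sides, there are two matrices of condition number at most $4e^{4\pi k}$ with identical solutions and very different inverses. Second, for $n\ge 7\log_2\kappa+20$, at most $7\log_2\kappa+20$ explicit right-hand sides determine every inverse of condition number at most $\kappa$. The formula never breaks down on this class, and it amplifies small normwise errors by at most $40n^2\kappa$. The optimal number of right-hand sides is therefore of order $\min\{n,\log\kappa\}$ for $\kappa\ge2$. Third, for $n\ge Ck$, no $k$ fixed shifted systems determine $\exp(-tA)$, even if the spectrum of $A$ lies in the right half plane and the shifted matrix $I+\gamma A$ has condition number at most $e^{Ck^2}$. Here $C$ depends only on $t/\gamma$.

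**Keywords:** Toeplitz matrix, Matrix exponential, Gohberg–Semencul formula (GSF), GSF condition number, Lower bound.

## 1 Introduction

Many computations apply the inverse of one Toeplitz matrix to a long sequence of vectors. An example is the shift-and-invert Arnoldi approximation of $\exp(-tA)v$, where $A$ is a real Toeplitz matrix with spectrum in the right half plane. Lee, Pang and Sun [10] solve two systems with $T=I+\gamma A$ in advance. They then apply $T^{-1}$ by the Gohberg–Semencul formula (GSF) [4].

Feng, Wu and Wei [3] allow these two solves to be inexact. Following Gutknecht and Hochbruck [5], they bound the resulting error in $T^{-1}$, and they propose the amplification factor as an estimate of the condition number of $T$. This factor contains the reciprocal of a corner entry of $T^{-1}$, which can vanish. One would prefer a bound that depends only on the order and the condition number of $T$. It is natural to ask whether a better choice of right-hand sides, or a few more of them, would give such a bound.

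The classical remedies for a vanishing corner entry depend on the matrix. Heinig and Rost [8] use two systems, with one right-hand side built from the entries of $T$. Ben-Artzi and Shalom [1] use three columns of $T^{-1}$, chosen according to $T$; see also Heinig [7]. Labahn and Shalom [9] use two such columns together with the entries of $T$. In the setting of matrix recovery, Halikias and Townsend [6] recover a Toeplitz matrix from two fixed products. They also recover a Toeplitz-like matrix, such as $T^{-1}$, from a constant number of random products, with probability one for each given matrix. For fixed right-hand sides that must serve all matrices at once, we know of no earlier lower bound beyond the value two given by counting parameters.

In this paper, we determine the required number up to an absolute constant. For real Toeplitz matrices of order $n$ and 2-norm condition number at most $\kappa$, it lies between
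$$
\min\Big\{n,\frac{\ln\kappa}{2\pi}\Big\}\qquad\text{and}\qquad \min\{n,\ 7\log_2\kappa+20\}.
$$
The upper bound comes with a GSF-type formula and an error analysis. We also show that no bounded number of right-hand sides suffices under the spectral assumption of [3]. For that smaller class our lower bound has order $\min\{n,\sqrt{\log\kappa}\}$, which does not match the upper bound.

Section 2 recalls the GSF and states the problem. Section 3 contains the bounds and the new formula. Section 4 gives two exact examples, and Section 5 concludes.

## 2 The Gohberg–Semencul formula and fixed right-hand sides

All vectors and matrices are real, and their entries are indexed from $0$. We write $e_1,e_n$ for the first and last columns of the identity, and $\mathbf 1$ for the vector of ones. The 2-norm is $\|\cdot\|$, and $\kappa_2(T)=\|T\|\|T^{-1}\|$. A vector $v$ is identified with the polynomial $v(z)=\sum_i v_iz^i$. We assume $n\ge2$.

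For a polynomial $p$ of degree at most $n$, let $L_p$ be the lower triangular Toeplitz matrix with first column $(p_0,\dots,p_{n-1})^{\rm T}$. Let $R_p$ be the upper triangular Toeplitz matrix with first row $(p_n,\dots,p_1)$. The Bezoutian
$$
B(p,q)=L_pR_q-L_qR_p
$$
is bilinear and alternating, and it can be applied to a vector in $O(n\log n)$ operations. For $0\le a<b\le n$, the matrix $B(z^a,z^b)$ has ones at the positions $(a+i,\,n-b+i)$, $0\le i<b-a$, and zeros elsewhere. By bilinearity,
$$
\|B(p,q)\|\le\|p\|_1\|q\|_1\le(n+1)\|p\|\|q\|,\qquad
\big(B(p,q)\mathbf 1\big)(z)=\frac{p(z)q(1)-q(z)p(1)}{1-z}. \tag{2.1}
$$

Let $T=(\tau_{i-j})$ be nonsingular, and put $x=T^{-1}e_1$, $y=T^{-1}e_n$ and $\xi_0=e_1^{\rm T}x$. If $\xi_0\ne0$, the GSF [4] reads
$$
T^{-1}=\xi_0^{-1}B(x,zy). \tag{2.2}
$$
By [3, Corollary 3.1], small relative errors in $x$, $y$ and $1/\xi_0$ are amplified in the 1-norm by at most a constant times
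$$
\kappa_1^{GSF}(T)=\|T\|_1\|x\|_1\|y\|_1/|\xi_0|.
$$

**Definition 2.1.** Let $N(n,\kappa)$ be the least $k$ for which there are $b_1,\dots,b_k\in\mathbb R^n$ such that the map
$$
T\mapsto(T^{-1}b_1,\dots,T^{-1}b_k)
$$
is injective on the nonsingular Toeplitz matrices of order $n$ with $\kappa_2(T)\le\kappa$.

Thus the right-hand sides may depend on $n$ and $\kappa$, but not on $T$. The reconstruction may be arbitrary, but like (2.2) it sees only the solutions. Systems with $T^{\rm T}$ are covered as well, since $T^{\rm T}=JTJ$ for the reversal matrix $J$.

## 3 The number of fixed right-hand sides

### 3.1 A lower bound for general Toeplitz matrices

The matrix $e_ne_1^{\rm T}$ is Toeplitz, and it has rank one. This gives the following observation, which is analogous to the rank-one arguments for symmetric and orthogonal matrices in [6].

**Lemma 3.1.** *If $e_1^{\rm T}T^{-1}b=0$ and $T'=T+\mu e_ne_1^{\rm T}$ is nonsingular, then $T'^{-1}b=T^{-1}b$.*

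*Proof.* We have $T'T^{-1}b=b+\mu e_n(e_1^{\rm T}T^{-1}b)=b$. $\square$

The task is to make the first row of $T^{-1}$ orthogonal to all the right-hand sides while controlling $\kappa_2(T)$ independently of $n$. We use a sparse first row and an averaging argument of the kind used for Cartan's minimum modulus estimate [11].

**Theorem 3.1.** *Let $1\le k<n$ and $b_1,\dots,b_k\in\mathbb R^n$. There is a Toeplitz matrix $T$ with*
$$
\kappa_2(T)\le e^{2\pi k},\qquad e_1^{\rm T}T^{-1}b_i=0\quad(1\le i\le k). \tag{3.1}
$$
*Moreover, there is a Toeplitz matrix $T'$ with*
$$
\kappa_2(T')\le4e^{4\pi k},\qquad T'^{-1}b_i=T^{-1}b_i\quad(1\le i\le k),\qquad \|T'^{-1}-T^{-1}\|=\|T^{-1}\|.
$$

*Proof.* Put $d=\lfloor(n-1)/k\rfloor$, so that $(n-1)/d\le2k$. The vectors $c(z)=r(z^d)$ with $\deg r\le k$ form a space of dimension $k+1$. Choose a nonzero $c$ in this space that is orthogonal to all the $b_i$.

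Factoring $r$ gives, for real $s$,
$$
\ln\frac{\max_{|w|=e^s}|r(w)|}{\min_{|w|=e^s}|r(w)|}\le\psi(s):=\sum_a\ln\coth\frac{\big|s-\ln|a|\big|}{2},
$$
where $a$ runs over the nonzero zeros of $r$, with multiplicity. Since $\int_{\mathbb R}\ln\coth(|u|/2)\,du=\pi^2/2$, the mean of $\psi$ over $[-\pi/4,\pi/4]$ is at most $\pi k$. Fix $s$ in this interval with $\psi(s)\le\pi k$.

Let $D=\operatorname{diag}(e^{si/d})_{i=0}^{n-1}$, and let $K$ be the circulant matrix with first row $c^{\rm T}D$. It is normal, with eigenvalues $r(e^s\omega^d)$, where $\omega^n=1$. Hence
$$
\kappa_2(K)\le e^{\pi k},\qquad \kappa_2(D)=e^{|s|(n-1)/d}\le e^{\pi k/2}.
$$
The matrix $T=DK^{-1}D^{-1}$ is Toeplitz, because $K^{-1}$ is circulant and the similarity multiplies each diagonal by a constant. We have $e_1^{\rm T}T^{-1}=c^{\rm T}$ and $\kappa_2(T)\le\kappa_2(D)^2\kappa_2(K)$. This proves (3.1).

Next, let $y=T^{-1}e_n$. Choose $\alpha$ with $|\alpha|=\|T^{-1}\|/(\|y\|\|c\|)$ and $\alpha c^{\rm T}e_n\le0$. Put $\mu=\alpha/(1-\alpha c^{\rm T}e_n)$ and $T'=T+\mu e_ne_1^{\rm T}$. The Sherman–Morrison formula gives
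$$
T'^{-1}=T^{-1}-\alpha yc^{\rm T},
$$
so $\|T'^{-1}-T^{-1}\|=\|T^{-1}\|$. Both $\|y\|$ and $\|c\|$ are at least $1/\|T\|$, so $|\mu|\le|\alpha|\le\kappa_2(T)\|T\|$. Therefore
$$
\kappa_2(T')\le2\kappa_2(T)\big(1+\kappa_2(T)\big)\le4e^{4\pi k}.
$$
The solutions agree by Lemma 3.1. $\square$

**Remark 3.1.** Any matrix computed from the common solutions has relative error at least $1/3$ as an approximation to one of $T^{-1}$ and $T'^{-1}$, even when the solves are exact. Hence, with fewer than $n$ fixed right-hand sides, no formula admits an amplification factor that is a finite function of $n$ and $\kappa_2(T)$ alone.

### 3.2 A matching formula and its stability analysis

Call $(h(0),\dots,h(n-1))^{\rm T}$ a *sampled polynomial* when $h$ is a polynomial. Let $w_0,\dots,w_{n-1}$ be obtained by orthonormalizing the sampled polynomials $1,i,i^2,\dots$. These are the discrete Chebyshev vectors, and $w_0=\mathbf 1/\sqrt n$. Let $\Pi_j$ be the orthogonal projector onto the span of $w_0,\dots,w_{j-1}$. Then $\Pi_jv=0$ if and only if $(1-z)^j$ divides $v(z)$.

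Let $S$ be the lower triangular matrix of ones. It satisfies $\|S\|\le n$, and it raises the degree of a sampled polynomial by at most one.

The first lemma replaces the pivot $\xi_0$ by a moment of our choice. It is a consequence of the theory of fundamental systems [8]. The case $g=w_0$ is a discrete form of Sakhnovich's use of the right-hand sides $1$ and $x$ for convolution operators [12].

**Lemma 3.2.** *Let $T$ be a nonsingular Toeplitz matrix and $g\in\mathbb R^n$. Put*
$$
p=(1-z)T^{-1}w_0,\qquad q=T^{-1}g-(1-z)T^{-1}Sg,\qquad \sigma=w_0^{\rm T}T^{-1}g .
$$
*Then $B(p,q)=\sigma T^{-1}$.*

*Proof.* Suppose first that $\xi_0\neq0$. Let $\widehat T=(\tau_{i-j})$, with $1\le i\le n-1$ and $0\le j\le n$. It has rank $n-1$, so its kernel has dimension two. For $v\in\mathbb R^n$,
$$
(\widehat Tv)_i=(Tv)_i,\qquad \big(\widehat T(zv)\big)_i=(Tv)_{i-1}.
$$
Thus $x$, $zy$, $p$ and $q$ lie in the kernel. The first two form a basis, since $x(0)\ne0$. By (2.2), $B(p,q)$ is a scalar multiple of $T^{-1}$. Now $p(1)=0$ and $q(1)=\sqrt n\,\sigma$, so (2.1) gives $B(p,q)\mathbf 1=\sigma T^{-1}\mathbf 1$. This identifies the scalar.

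In general, $e_1^{\rm T}(T+\mu I)^{-1}e_1$ is a nonzero rational function of $\mu$. Apply the identity to $T+\mu I$ and let $\mu\to0$. $\square$

We shall show that a sampled polynomial $g$ of degree $O(\log\kappa)$ always gives a large pivot. We need a discrete Poincaré inequality.

**Lemma 3.3.** *If $v\in\mathbb R^n$, $1\le j<n$ and $\Pi_jv=0$, then $\|v/(1-z)\|\le\frac{n}{2j}\|v\|$.*

*Proof.* The symmetric matrix $\mathcal L$ of the quadratic form $\sum_{i=1}^{n-1}i(n-i)(h_i-h_{i-1})^2$ acts by
$$
(\mathcal Lh)_i=i(n-i)(h_i-h_{i-1})-(i+1)(n-1-i)(h_{i+1}-h_i).
$$
It maps the sampled polynomial $i^a$ to $a(a+1)i^a$ plus terms of lower degree. Hence $\mathcal Lw_a=a(a+1)w_a$, and
$$
j(j+1)\|(I-\Pi_j)h\|^2\le h^{\rm T}\mathcal Lh\le\frac{n^2}{4}\sum_{i=1}^{n-1}(h_i-h_{i-1})^2 .
$$
Write $v=(1-z)u$, so that $u_{n-1}=0$. Choose $h$ with $h_{i-1}-h_i=u_{i-1}$ for $1\le i\le n-1$. Summation by parts gives
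$$
\|u\|^2=v^{\rm T}h=v^{\rm T}(I-\Pi_j)h\le\frac n{2j}\|v\|\|u\|. \qquad\square
$$

For $\kappa\ge1$, set
$$
\ell=\lceil\log_2(3\kappa)\rceil,\qquad m=7\ell. \tag{3.2}
$$
The next lemma is the key to the upper bound. It says that the solution of $Tu=\mathbf 1$ cannot have many small moments unless $T$ is exponentially ill-conditioned.

**Lemma 3.4.** *If $n>m$ and $T$ is a Toeplitz matrix with $\kappa_2(T)\le\kappa$, then*
$$
\|\Pi_mT^{-1}w_0\|>\frac1{3\|T\|}.
$$

*Proof.* Suppose not. Put $u=T^{-1}\mathbf 1$, $f=(I-\Pi_m)u$ and $r=T\Pi_mu$. Then
$$
Tf=\mathbf 1-r,\qquad \|r\|\le\sqrt n/3,\qquad \|f\|\le\|T^{-1}\|\sqrt n .
$$
Let $v=f/(1-z)^\ell$, a polynomial of degree at most $n-1-\ell$, and let $h=Tv$. Apply Lemma 3.3 successively with $j=m,\dots,m-\ell+1$. All these values exceed $6\ell$, so
$$
\|h\|\le\kappa\sqrt n\Big(\frac n{12\ell}\Big)^{\ell}. \tag{3.3}
$$

On the other hand, the Toeplitz structure gives $(T(z^av))_i=h_{i-a}$ for $0\le a\le\ell$ and $a\le i\le n-1$. Therefore
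$$
\sum_{a=0}^{\ell}(-1)^a\binom\ell a h_{i-a}=1-r_i,\qquad \ell\le i\le n-1. \tag{3.4}
$$
Put $d=\lfloor n/(2\ell)\rfloor$. Since $n/(2\ell)>3$, we have $d\ge3n/(8\ell)$. Write
$$
(1+z+\dots+z^{d-1})^\ell=\sum_{a=0}^{\ell(d-1)}\beta_az^a .
$$
The $\beta_a$ are nonnegative, and their sum is $d^\ell$. The product of this polynomial with $(1-z)^\ell$ is $(1-z^d)^\ell$. Convolving (3.4) with $\beta$ thus yields
$$
\sum_{a=0}^\ell(-1)^a\binom\ell a h_{i-ad}=d^\ell-\sum_a\beta_ar_{i-a},\qquad \ell d\le i\le n-1 .
$$
There are at least $n/2$ such indices. Taking the 2-norm over them, we obtain
$$
2^\ell\|h\|\ge d^\ell\big(\sqrt{n/2}-\|r\|\big)\ge d^\ell\sqrt n/3 .
$$
Together with (3.3), this gives
$$
3\kappa\ge(6\ell d/n)^\ell\ge(9/4)^\ell>2^\ell,
$$
which contradicts (3.2). $\square$

These lemmas lead to the following algorithm.

**Algorithm 1. Toeplitz inversion from discrete Chebyshev right-hand sides**

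Given $\kappa$ and $n>m$, let $Q=[w_0,\dots,w_m]$.

**Step 1.** Compute an approximate solution $\widetilde U$ of $TU=Q$. Write $G=\widetilde UQ^{\rm T}$, kept in factored form.

**Step 2.** Put $\widetilde\sigma=\|\Pi_mG^{\rm T}w_0\|$ and $g=\Pi_mG^{\rm T}w_0/\widetilde\sigma$.

**Step 3.** Put $\widetilde p=(1-z)Gw_0$ and $\widetilde q=Gg-(1-z)GSg$. Return the representation $X=B(\widetilde p,\widetilde q)/\widetilde\sigma$.

Given $Q$ and $\widetilde U$, Steps 2 and 3 cost $O(mn)$ operations. As with the GSF, each later product with $X$ requires four triangular Toeplitz products.

**Theorem 3.2.** *Let $n>m$, let $T$ be a Toeplitz matrix with $\kappa_2(T)\le\kappa$, and suppose that*
$$
\|\widetilde U-T^{-1}Q\|\le\varepsilon\|T^{-1}\|,\qquad 0\le\varepsilon\le\frac1{12\kappa}.
$$
*If Steps 2 and 3 are carried out exactly, then $\widetilde\sigma\ge1/(4\|T\|)$ and*
$$
\frac{\|X-T^{-1}\|}{\|T^{-1}\|}\le40\,n^2\kappa_2(T)\,\varepsilon . \tag{3.5}
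$$

*Proof.* Put $\nu=\|T^{-1}\|$. For $v$ in the range of $Q$, we have $\|Gv-T^{-1}v\|\le\varepsilon\nu\|v\|$. Lemma 3.4, applied to $T^{\rm T}$, gives
$$
\widetilde\sigma\ge\frac1{3\|T\|}-\varepsilon\nu\ge\frac1{4\|T\|}.
$$
The unit vector $g$ is a sampled polynomial of degree less than $m$. Hence $w_0$, $g$ and $Sg$ lie in the range of $Q$. Also, $w_0^{\rm T}Gg=\widetilde\sigma$.

Define $p,q,\sigma$ as in Lemma 3.2, with this same $g$. Then $|\sigma-\widetilde\sigma|\le\varepsilon\nu$, and
$$
\|p\|\le2\nu,\quad\|\widetilde p-p\|\le2\varepsilon\nu,\quad
\|q\|\le(2n+1)\nu,\quad\|\widetilde q-q\|\le(2n+1)\varepsilon\nu .
$$
By Lemma 3.2,
$$
\widetilde\sigma(X-T^{-1})=B(\widetilde p-p,\widetilde q)+B(p,\widetilde q-q)+(\sigma-\widetilde\sigma)T^{-1}.
$$
It follows from (2.1) that
$$
\|X-T^{-1}\|\le4\|T\|\,\big[2(n+1)(2n+1)(2+\varepsilon)+1\big]\,\varepsilon\nu^2 .
$$
Since $n\ge15$ and $\varepsilon\le1/12$, the bracket is at most $10n^2$. $\square$

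The error hypothesis can be checked from residuals: it holds whenever $\|Q-T\widetilde U\|\le\varepsilon$. Combining the two theorems gives the main result.

**Corollary 3.1.** *For all $n\ge2$ and $\kappa\ge1$,*
$$
\min\Big\{n,\frac{\ln\kappa}{2\pi}\Big\}\le N(n,\kappa)\le\min\{n,\ 7\log_2\kappa+20\}.
$$
*In particular, no $n-1$ fixed right-hand sides determine the inverses of all nonsingular Toeplitz matrices of order $n$.*

*Proof.* Suppose that $k<n$ and $\kappa>e^{2\pi k}$. Given $b_1,\dots,b_k$, take $T$ from (3.1). For small $\mu\ne0$, both $T$ and $T+\mu e_ne_1^{\rm T}$ have condition number at most $\kappa$. Their solutions agree by Lemma 3.1, which proves the lower bound.

The $n$ unit vectors always suffice. If $n>m$, Theorem 3.2 with $\varepsilon=0$ shows that $m+1$ vectors suffice. Finally, $m+1\le7\log_2\kappa+20$. $\square$

**Remark 3.2.** The bounds in [3] and [5] for the GSF need only two solves, but they contain $1/|\xi_0|$. The bound (3.5) depends only on $n$ and $\kappa_2(T)$. By Corollary 3.1, the logarithmic number of solves is the necessary price for this. We do not claim that the factor $n^2$ is optimal.

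### 3.3 A lower bound for the Toeplitz matrix exponential

The matrices of Theorem 3.1 need not satisfy the spectral assumption of [3]. We now construct matrices that do. The starting point is
$$
F_*=\begin{bmatrix}1&0&1&2\\0&1&0&1\\1&0&1&0\\-2&1&0&1\end{bmatrix},\qquad
F_*^{-1}=\frac12\begin{bmatrix}0&1&0&-1\\-1&2&1&0\\0&-1&2&1\\1&0&-1&0\end{bmatrix}. \tag{3.6}
$$
The characteristic polynomial of $F_*$ is $((\lambda-1)^2+1)^2$, so its eigenvalues have real part $1$.

For $1\le j\le n/4$, let $F_j$ be the Toeplitz matrix of order $n$ whose only nonzero diagonals are
$$
\tau_0=\tau_{n-2j}=\tau_{2j-n}=1,\qquad \tau_{j-n}=2,\qquad \tau_{n-j}=-2 .
$$
For $0\le i<j$, the indices $(i,\ i+j,\ i+n-2j,\ i+n-j)$ carry a copy of $F_*$. Up to a permutation similarity, $F_j$ is the direct sum of these copies and an identity matrix. Consequently,
$$
\|F_j\|,\ \|F_j\|_\infty\le4,\qquad\|F_j^{-1}\|\le2,\qquad
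e_1^{\rm T}F_j^{-1}=c_j^{\rm T},\quad\text{where } c_j(z)=\tfrac12(z^j-z^{n-j}).
$$

The next lemma shows that every vector close to $c_j$ is the first row of the inverse of a nearby Toeplitz matrix.

**Lemma 3.5.** *If $\|\delta\|_1\le\eta\le1/8$, there is a Toeplitz matrix $F$ with $\|F-F_j\|\le32\eta$ and $(c_j+\delta)^{\rm T}F=e_1^{\rm T}$.*

*Proof.* For $g\in\mathbb R^n$, let $E(g)$ be the Toeplitz matrix whose $(i,i')$ entry is the coefficient of $z^{i'-i}$ in
$$
2z^{-j}(1+z^{n-2j})g(z).
$$
Its 1-, 2- and $\infty$-norms are at most $4\|g\|_1$. The product of this Laurent polynomial with $c_j(z)$ is $(1-z^{2(n-2j)})g(z)$. Since $2(n-2j)\ge n$, we get $c_j^{\rm T}E(g)=g^{\rm T}$.

For $F=F_j+E(g)$, the required equation is therefore
$$
g+E(g)^{\rm T}\delta=-F_j^{\rm T}\delta .
$$
The linear map $g\mapsto E(g)^{\rm T}\delta$ has 1-norm at most $4\eta\le1/2$. Hence there is a solution with $\|g\|_1\le8\eta$, and then $\|E(g)\|\le32\eta$. $\square$

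We next show that, after a diagonal scaling, some $c_j$ is close to a vector orthogonal to all the right-hand sides. The proof uses the monotone quantity of Brockett's double bracket flow [2].

**Lemma 3.6.** *Let $b_1,\dots,b_k\in\mathbb R^n$, and let $M$ be an integer with $k\le M\le n/4$. There are $\rho\ge1$ with $\rho^n\le e^{8M^2}$, an integer $1\le j\le n/4$, and $\delta\in\mathbb R^n$ with $\|\delta\|_1\le5\sqrt{k/M}$, such that*
$$
(c_j+\delta)^{\rm T}D^{-1}b_i=0\quad(1\le i\le k),\qquad D=\operatorname{diag}(1,\rho,\dots,\rho^{n-1}).
$$

*Proof.* Put $d=\lfloor n/(4M)\rfloor$, so that $n/d\le8M$. The set
$$
\mathcal I=\{ad,\ n-ad:\ 1\le a\le M\}
$$
consists of $2M$ indices at mutual distances at least $d$. Let $W\subset\mathbb R^{\mathcal I}$ be spanned by the restrictions of $b_1,\dots,b_k$. Put $\Lambda=\operatorname{diag}(i/d)_{i\in\mathcal I}$, and let $P=P(s)$ be the orthogonal projector onto $e^{-s\Lambda}W$.

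Differentiation gives $P'=-(I-P)\Lambda P-P\Lambda(I-P)$. Hence, with the Frobenius norm,
$$
-\frac{d}{ds}\operatorname{tr}(P\Lambda)=\|\Lambda P-P\Lambda\|_F^2=\sum_{i,i'\in\mathcal I}P_{ii'}^2\Big(\frac{i-i'}d\Big)^2 .
$$
Since $0\le\operatorname{tr}(P\Lambda)\le8Mk$, the last sum is at most $8k$ for some $s\in[0,M]$. Fix this $s$. The diagonal entries of $P$ are nonnegative, with sum at most $k$. By the Cauchy–Schwarz inequality,
$$
\sum_{i,i'}|P_{ii'}|\le k+\sqrt{8k}\,\Big(\sum_{i\ne i'}\frac{d^2}{(i-i')^2}\Big)^{1/2}
\le k+\sqrt{8k\cdot2M\cdot\pi^2/3}\le9\sqrt{kM}.
$$
Thus, for some $j=ad$, the columns $j$ and $n-j$ of $P$ have total 1-norm at most $9\sqrt{k/M}$. Take $\rho=e^{s/d}$ and $\delta=-Pc_j$, extended by zero outside $\mathcal I$. $\square$

**Theorem 3.3.** *Let $t,\gamma>0$. There are constants $C,c>0$, depending only on $t/\gamma$, with the following property. For $k\ge1$, $n\ge Ck$ and any $b_1,\dots,b_k\in\mathbb R^n$, there are Toeplitz matrices $A,A'$ such that:*

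1. *their spectra lie in the open right half plane;*
2. *$I+\gamma A$ and $I+\gamma A'$ have 2-norm condition number at most $e^{Ck^2}$;*
3. *$(I+\gamma A)^{-1}b_i=(I+\gamma A')^{-1}b_i$ for $1\le i\le k$;*
4. *$\|\exp(-tA)e_1-\exp(-tA')e_1\|\ge c\,\|\exp(-tA)\|$.*

*Proof.* For a Toeplitz matrix $F$, define
$$
\Phi_\theta(F)=\int_0^\theta\big(e_1^{\rm T}e^{-uF}e_1\big)\big(e_1^{\rm T}e^{-(\theta-u)F}e_1\big)\,du .
$$
Since $F^{\rm T}=JFJ$, the first and last diagonal entries of $e^{-uF}$ agree. With $F(\mu)=F+\mu e_ne_1^{\rm T}$, Duhamel's formula therefore gives
$$
\frac d{d\mu}\,e_n^{\rm T}e^{-\theta F(\mu)}e_1=-\Phi_\theta(F(\mu)). \tag{3.7}
$$

By the block structure, $\varphi(\theta)=\Phi_\theta(F_j)$ is independent of $j$ and $n$. It is an entire function with $\varphi'(0)=1$. So we can choose $\lambda\in[2,3]$ such that $\varphi(\theta)\ne0$ at $\theta=\lambda t/\gamma$.

The block structure also bounds the resolvent of $F_j$ on $\{\operatorname{Re}z\le1/2\}$ by an absolute constant. Hence there is $\eta\in(0,1/8]$, depending only on $t/\gamma$, with the following property. Every Toeplitz matrix $F$ with $\|F-F_j\|\le33\eta$ has its spectrum in $\{\operatorname{Re}z>1/2\}$ and satisfies
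$$
\|F\|\le5,\qquad\|F^{-1}\|\le4,\qquad|\Phi_\theta(F)-\varphi(\theta)|\le|\varphi(\theta)|/2. \tag{3.8}
$$
For the last inequality we use $\|e^{-uF}-e^{-uF_j}\|\le ue^{5u}\|F-F_j\|$.

Put $M=\lceil25k/\eta^2\rceil$, and take $C$ so large that $n\ge4M$. Lemma 3.6 supplies $D$, $j$ and $\delta$, with $\|\delta\|_1\le\eta$. Lemma 3.5 then supplies $F$. Define the Toeplitz matrices
$$
T=\lambda DFD^{-1},\qquad T'=\lambda DF(\eta)D^{-1},\qquad A=\frac{T-I}{\gamma},\qquad A'=\frac{T'-I}{\gamma}.
$$
Each $F(\mu)$ with $0\le\mu\le\eta$ lies within $33\eta$ of $F_j$. Since $\lambda\ge2$, assertion 1 follows. By (3.8), both condition numbers are at most $20\rho^{2n}\le20e^{16M^2}$. This gives assertion 2 for large $C$.

Next, $e_1^{\rm T}T^{-1}b_i=\lambda^{-1}(c_j+\delta)^{\rm T}D^{-1}b_i=0$, and $T'-T$ is a multiple of $e_ne_1^{\rm T}$. So assertion 3 follows from Lemma 3.1.

Finally, $\exp(-tA)=e^{t/\gamma}De^{-\theta F}D^{-1}$, and likewise for $A'$. From (3.7) and (3.8),
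$$
\big|e_n^{\rm T}\big(\exp(-tA)-\exp(-tA')\big)e_1\big|\ge e^{t/\gamma}\rho^{n-1}\,\eta\,|\varphi(\theta)|/2,
\qquad
\|\exp(-tA)\|\le e^{t/\gamma}\rho^{n-1}e^{5\theta}.
$$
Assertion 4 holds with $c=\eta|\varphi(\theta)|e^{-5\theta}/2$. $\square$

**Remark 3.3.** Fix $t/\gamma$, and consider the matrices $A$ allowed in [3] with $\kappa_2(I+\gamma A)\le\kappa$. By Theorem 3.3, determining $\exp(-tA)$ on this class requires at least a constant times $\min\{n,\sqrt{\ln\kappa}\}$ fixed shifted systems. By Corollary 3.1, at most $7\log_2\kappa+20$ are needed.

A stronger assumption changes the answer. If $T+T^{\rm T}$ is positive definite, then $\xi_0=x^{\rm T}Tx>0$, and the two systems of the GSF always determine $T^{-1}$. Our lower bounds do not apply to that class.

## 4 Examples

Both examples are exact; no floating-point experiments are involved.

**Example 1.** This example shows that the GSF condition number can fail under the assumption of [3]. Take $2\le j\le n/4$ and $T=2F_j$. The eigenvalues of $A=(T-I)/\gamma$ have real part $1/\gamma$. By (3.6),
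$$
\|T\|_1\|T^{-1}\|_1=8,\qquad \xi_0=0,
$$
so $\kappa_1^{GSF}(T)=\infty$. Moreover, $c_j$ is orthogonal to both $e_1$ and $e_n$. By Lemma 3.1, the matrices $T+\mu e_ne_1^{\rm T}$ with small $\mu$ all have the same $x$ and $y$, and no formula can recover their inverses from these two columns. In contrast, $\kappa_2(T)\le8$, so Algorithm 1 recovers $T^{-1}$ from $36$ solves for every $n\ge36$.

**Example 2.** This example shows why Algorithm 1 does not use unit vectors. Take any $n-1$ unit vectors, and let $c$ be the remaining one. Let $T^{-1}$ be the circulant permutation matrix with first row $c^{\rm T}$. By Lemma 3.1, $T$ and $T+\mu e_ne_1^{\rm T}$ have the same solutions for the chosen vectors. For $|\mu|<1$, the second matrix has condition number at most $(1+|\mu|)/(1-|\mu|)$. So for every $\kappa>1$, a fixed set of unit vectors works only if it contains all $n$ of them. For the same class, at most $7\log_2\kappa+20$ discrete Chebyshev vectors suffice.

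## 5 Conclusion

We have studied how far the two-solve strategy of [3] can be improved by changing its right-hand sides and its inversion formula. First, for real Toeplitz matrices with condition number at most $\kappa\ge2$, the least number of fixed right-hand sides whose solutions determine the inverse is of order $\min\{n,\log\kappa\}$. Second, discrete Chebyshev vectors attain this order, with an error bound that depends only on $n$ and the condition number. Third, no bounded number of fixed shifted systems determines the exponential of every Toeplitz matrix with spectrum in the right half plane. For this last class, it remains open where the optimal number lies between $\sqrt{\log\kappa}$ and $\log\kappa$ when $n$ is large.
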